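# OPTIMAL HÖLDER EXPONENTS FOR SLACK VARIABLES IN SEMIDEFINITE REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how regularly the slack variable of an SDP-representable constraint can depend on the decision variable, when both the matrix inequality and the rule for choosing the slack are free. For nonnegative univariate polynomials of degree at most $2d$, $d\ge2$, the best Hölder exponent on bounded sets is $2/(2d-1)$, and an explicit Gram matrix attains it. The question is also settled for real symmetric matrix polynomials in one variable, of every size and even degree. Applications to frequency domain constraints are given.

**Key words.** linear matrix inequalities, SDP-representable sets, slack variables, spectral factorization, Hölder continuity

**AMS subject classifications.** 90C22, 90C31, 14P10, 93B36

## 1. Introduction.

Spectral factorization is the classical way to certify a frequency domain inequality. In semidefinite programming (SDP) the same certificate appears as a Gram matrix or a Lyapunov matrix. It is a slack variable: the constraint $x\in C$ is replaced by a linear matrix inequality (LMI) in $(x,u)$, and $u$ is discarded at the end. Many constraints can be treated in this way [2].

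Noll, Torki, and Apkarian [11, section 5] extend their partially augmented Lagrangian method to such constraints. Each iterate $x_k$ is paired with a slack $u_k$, for instance the one of least norm, and convergence is studied for the pairs $(x_k,u_k)$. Distances in that analysis therefore contain a contribution from the slack. This suggests the following question. *If $x$ moves by $\varepsilon$, how far must $u$ move, when we may choose both the LMI and the slack as well as possible?*

We answer it for the cone $\mathcal P_{m,d}$ of real symmetric $m\times m$ matrix polynomials of degree at most $2d$ that are positive semidefinite on the real line. The table gives the best regularity on bounded sets, over all LMI representations of any size.

| Cone | Best regularity of the slack |
|---|---|
| $m=1,\ d=1$ | linear |
| $m=1,\ d\ge2$ | Hölder exponent $2/(2d-1)$ |
| $m=2,\ d=1$ | Hölder exponent $1/2$ |
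| all other $m,d\ge1$ | no continuous choice |

The second line is our main result. The usual certificate, built from the spectral factor, has exponent at most $1/(2d-2)$. The optimal certificate is obtained by subtracting the minimum of the polynomial and then averaging over *all* spectral factors.

Earlier work that we know of concerns particular certificates. Continuity of spectral factorization and of solutions of Riccati equations is studied in [1, 13]. Closest to our question is Delzell [7], who proved that nonnegative ternary quartics cannot be written as sums of squares of quadratic forms depending continuously on the quartic. We know of no earlier determination of the optimal exponent in the second line of the table, even for Gram matrices.

Section 2 fixes the terminology. Section 3 constructs the slacks, and sections 4 and 5 prove that they are optimal. Section 6 discusses the results, and section 7 treats bounded real and passive systems.

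Our treatment of arbitrary LMIs uses the factorization theorem of Gouveia, Parrilo, and Thomas [9]. Expanding the factors at a regular point is an idea of Scheiderer [14]; see also Fawzi [8]. These authors use it to exclude the existence of a representation. We use it to measure distances inside a given one.

## 2. Problem setting.

A *lift* of a set $C$ is a set
$$\widetilde C=\{z=(x,u):\mathcal A(x,u)\succeq0\}$$
whose projection onto $x$-space is $C$. Here $\mathcal A$ is an affine function with values in the symmetric matrices. Linear equations are allowed, since they are pairs of inequalities.

DEFINITION 1. *A* slack rule *for $\widetilde C$ is a map $x\mapsto u(x)$ on $C$ with $(x,u(x))\in\widetilde C$. A map $u$ is* $\alpha$-Hölder*, $0<\alpha\le1$, if on each bounded subset of its domain $\|u(x)-u(x')\|\le L\|x-x'\|^\alpha$ for some $L$.*

Lifts and slack rules restrict to affine sections of $C$.

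Let $p(t)=(1,t,\dots,t^d)^T$. A symmetric matrix $G$ is a *Gram matrix* of the matrix polynomial $M$ if
$$M(t)=(p(t)\otimes I_m)^TG\,(p(t)\otimes I_m).$$
It is classical that $M\in\mathcal P_{m,d}$ if and only if $M$ has a Gram matrix $G\succeq0$; see [5]. The pairs $(M,G)$ form the *Gram lift*. For $m=d=1$ the Gram matrix is unique and linear in $M$.

The negative results hold under the following hypothesis, which $\mathcal P_{m,d}$ itself satisfies.

$(\mathcal H)$ The set $C$ consists of real symmetric $m\times m$ matrix polynomials of degree at most $2d$. It contains $\mathcal P_{m,d}$, and all its members are positive semidefinite on some fixed nonempty open interval $I$.

We use the following standard facts [3]. Projections of semialgebraic sets are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is analytic on a dense open subset. A positive semialgebraic function of $\delta\in(0,1]$ exceeds $\delta^b$ for some integer $b\ge1$ and all small $\delta$.

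We also use Ostrowski's theorem [12, Appendix A]: the roots of monic polynomials $h,h'$ of degree $k$ in a bounded set can be matched within $O(\|h-h'\|^{1/k})$. Polynomials carry the maximum norm of their coefficients.

## 3. Slack estimates.

Identify $f\in\mathcal P_{1,d}$ with the binary form $v_0^{2d}f(v_1/v_0)$. A nonzero $f$ is a product $Q_1\cdots Q_d$ of positive semidefinite quadratic forms. The factors are unique up to order and up to positive scalars with product one. Writing $Q_j(v,v')$ for the associated symmetric bilinear forms, define
$$K_f(v,v')=\prod_{j=1}^dQ_j(v,v'),\qquad K_0=0. \tag{1}$$
Each factor is a sum of terms $l(v)l(v')$ with $l$ linear, and $K_f(v,v)=f(v)$. Hence the coefficient matrix of $K_f$, also denoted by $K_f$, is a positive semidefinite Gram matrix of $f$.

The map $K$ is positively homogeneous, commutes with linear changes of $v$, and satisfies $K_{fg}=K_fK_g$ as a product of kernels. If $f$ is monic of degree $2d$ with roots $a_j\pm ib_j$, then
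$$K_f(t,t')=\prod_{j=1}^d\big((t-a_j)(t'-a_j)+b_j^2\big). \tag{2}$$
This is the average of $h(t)\overline{h(t')}$ over the $2^d$ ways of choosing one root of $h$ from each pair. The Gram matrices associated with the individual choices are studied in [6].

Let $\partial\mathcal P_{1,d}$ be the set of nonnegative forms that vanish at some real $v\ne0$.

LEMMA 3.1. *The map $K$ is $1/d$-Hölder on $\mathcal P_{1,d}$. For $d\ge2$, its restriction to $\partial\mathcal P_{1,d}$ is $2/(2d-1)$-Hölder.*

*Proof.* (1) It suffices to prove each estimate near every nonzero point $f_0$ of the cone in question. Compactness then gives it on the unit sphere of that cone, and homogeneity gives it on bounded sets. After rotating $v$ and dividing by the leading coefficient, we may assume that all polynomials considered are monic of degree $2d$.

For $d=1$ the map $K$ is linear. Let $d\ge2$, and assume the first assertion for all $k<d$.

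(2) Suppose $f_0$ is not of the form $(t-a)^{2d}$. Split it into pairwise coprime factors of the forms $(t-a)^{2k}$ and $((t-a)^2+b^2)^k$, $b\neq0$. By the inverse function theorem, every nearby $f$ has a corresponding factorization into monic factors depending analytically on $f$. If $f\ge0$, these factors are nonnegative, because they are coprime and the real roots of $f$ have even multiplicity.

For a factor of the first kind we have $k<d$, and $K$ is $1/k$-Hölder by induction. A factor of the second kind equals $h\bar h$, where $h$ is close to $(t-a-ib)^k$ and depends analytically on $f$. Ostrowski's theorem and (2) again give the exponent $1/k$.

By multiplicativity, $K$ is $1/d$-Hölder near $f_0$. If $f_0$ has a real root, every $k$ is at most $d-1$. In that case $K$ is $1/(d-1)$-Hölder near $f_0$, and hence also $2/(2d-1)$-Hölder.

(3) Suppose $f_0=(t-a)^{2d}$. The mean of the roots is a linear function of $f$. Translating $t$ by this mean reduces the problem to centered polynomials
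$$f(t)=t^{2d}+\sum_{i=2}^{2d}c_it^{2d-i},\qquad \rho(f):=\max_i|c_i|^{1/i}\le1.$$
Their roots have modulus less than $2$, so $K$ is bounded on this set.

Take two such polynomials $f\ne g$. Put $\rho=\max\{\rho(f),\rho(g)\}$ and $f_\rho(t)=\rho^{-2d}f(\rho t)$, and define $g_\rho$ likewise. The coefficient of $t^{d-j}t'^{\,d-k}$ in $K_f$ is $\rho^{j+k}$ times the same coefficient in $K_{f_\rho}$. For $j+k=0$ it equals $1$. For $j+k=1$ it equals $0$, by symmetry and centering. Therefore
$$\|K_f-K_g\|\le\rho^2\|K_{f_\rho}-K_{g_\rho}\|. \tag{3}$$

One of $f_\rho,g_\rho$ belongs to the compact set of centered nonnegative polynomials with $\rho(\cdot)=1$. Part (2) applies at every point of that set. A finite covering, together with the boundedness of $K$, gives
$$\|K_{f_\rho}-K_{g_\rho}\|\le L\|f_\rho-g_\rho\|^\beta \tag{4}$$
with $\beta=1/d$ and $L$ independent of $f,g$. Since $\|f_\rho-g_\rho\|\le\rho^{-2d}\|f-g\|$, the powers of $\rho$ in (3) and (4) cancel. This proves the first assertion.

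(4) Suppose in addition that $f$ and $g$ both have real roots. The same covering argument now gives (4) with $\beta=2/(2d-1)$.

The difference $f_\rho-g_\rho$ is nonpositive at a real root of $f_\rho$ and nonnegative at a real root of $g_\rho$. It therefore vanishes somewhere in $[-2,2]$. Consequently its constant coefficient is bounded by a fixed multiple of the largest of its other coefficients, and
$$\|f_\rho-g_\rho\|\le L'\rho^{-(2d-1)}\|f-g\|.$$
The powers of $\rho$ cancel again, which proves the second assertion. ∎

THEOREM 3.2. *Let $d\ge2$, $E(v)=|v|^{2d}$, and $\theta(f)=\min_{|v|=1}f(v)$. Then*
$$\Gamma(f)=K_{f-\theta(f)E}+\theta(f)K_E \tag{5}$$
*is a $2/(2d-1)$-Hölder slack rule for the Gram lift of $\mathcal P_{1,d}$.*

*Proof.* The matrix $\Gamma(f)$ is a positive semidefinite Gram matrix of $f$. The function $\theta$ is Lipschitz, and $f-\theta(f)E\in\partial\mathcal P_{1,d}$. Apply Lemma 3.1. ∎

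*Remark.* Both steps in (5) matter. Consider $f=(t^{2d-2}+\delta^{2d-2})(t^2+1)$ and its monic spectral factor $h$ with roots in the upper half plane. The roots of $h$ sum to $i(1+\kappa\delta)$ for a constant $\kappa>0$. The Gram matrix of $\operatorname{Re}\,h(t)\overline{h(t')}$ thus has the diagonal entry $(1+\kappa\delta)^2$, so this rule has exponent at most $1/(2d-2)$. Averaging alone gives no more than $1/d$, as (2) shows for $f=t^{2d}+\delta^{2d}$.

We next consider $\mathcal P_{2,1}$. Identify $M$ with the polynomial $(1,\xi)M(t)(1,\xi)^T$. Its Gram matrices in the basis $(1,t,\xi,t\xi)$ are
$$G_0(M)+\tau Q,\qquad \tau\in\mathbb R. \tag{6}$$
Here $G_0$ is linear and $Q$ is antidiagonal with entries $1,-1,-1,1$, so that $Q^2=I$.

PROPOSITION 3.3. *The Gram lift of $\mathcal P_{2,1}$ has a $1/2$-Hölder slack rule.*

*Proof.* We use the standard quadratic growth argument [4]. Let $\tau_M$ maximize $\lambda_M(\tau)=\lambda_{\min}(G_0(M)+\tau Q)$. A maximizer exists and is bounded for bounded $M$, because $\lambda_M(\tau)\le\|G_0(M)\|-|\tau|$ and the maximum is nonnegative. Put
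$$S=G_0(M)+\tau_MQ-\lambda_M(\tau_M)I\succeq0,$$
and choose $L>\|S\|$, uniformly for bounded $M$.

By maximality, $Q$ is not definite on $\ker S$. So there is a unit vector $v\in\ker S$ with $v^TQv=0$. For $v_\sigma=v-\sigma Qv/L$ we obtain
$$v_\sigma^T(S+\sigma Q)v_\sigma\le-\sigma^2/L,\qquad |v_\sigma|^2=1+\sigma^2/L^2.$$
Thus $\tau_M$ is unique, and for bounded $M$ and $\sigma$ we have $\lambda_M(\tau_M+\sigma)\le\lambda_M(\tau_M)-c\sigma^2$ with a uniform $c>0$. Taking $\sigma=\tau_{M'}-\tau_M$ gives $c\sigma^2\le2\|G_0(M)-G_0(M')\|$. ∎

## 4. Arbitrary lifts.

Let $\widetilde C$ be any lift of a nonempty set $C$. Let $\ell_y$, $y\in Y$, be affine functions that are nonnegative on $C$. Assume that $Y$ is a nonempty open semialgebraic set and that the coefficients of $\ell_y$ are semialgebraic in $y$. The first lemma is a form of the factorization in [9, 14].

LEMMA 4.1. *There exist an affine matrix function $\widehat{\mathcal A}$, positive semidefinite on $\widetilde C$, a nonempty open set $U\subset Y$, and an analytic matrix function $\phi$ on $U$ such that*
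$$\ell_y(x)=\big|\widehat{\mathcal A}(z)^{1/2}\phi(y)\big|^2\qquad\text{for } z=(x,u)\in\widetilde C,\ y\in U,$$
*where $|\cdot|$ is the Frobenius norm.*

*Proof.* Take $z_0$ in the relative interior of $\widetilde C$. Then $\ker\mathcal A(z_0)\subset\ker\mathcal A(z)$ on $\widetilde C$, and hence on its affine hull. Let the columns of $V$ be a basis of the range of $\mathcal A(z_0)$. Within the affine hull, $\widetilde C$ is defined by the strictly feasible LMI $V^T\mathcal A(z)V\succeq0$.

SDP duality [2] gives $B\succeq0$ and $c\ge0$ with $\ell_y(x)=\operatorname{tr}(BV^T\mathcal A(z)V)+c$ on $\widetilde C$. Select $B$ and $c$ semialgebraically in $y$. Put $\widehat{\mathcal A}=\operatorname{diag}(V^T\mathcal AV,1)$ and $\phi=\operatorname{diag}(B,c)^{1/2}$. Being semialgebraic, $\phi$ is analytic on a dense open set. ∎

DEFINITION 2. *Two polynomials $g^+,g^-$ on $\mathbb R^r$ are* separated *at the multi-indices $\mu,\nu$ if*
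$$\langle P^+_\mu,P^+_\nu\rangle\ne\langle P^-_\mu,P^-_\nu\rangle$$
*for all polynomial maps $P^\pm(\eta)=\sum_\kappa P^\pm_\kappa\eta^\kappa$ into Euclidean spaces that satisfy $|P^\pm|^2=g^\pm$.*

For a vector $w$ of positive integers, write $\delta^w\eta=(\delta^{w_1}\eta_1,\dots,\delta^{w_r}\eta_r)$.

LEMMA 4.2. *Let $g^\pm$ be separated at $\mu,\nu$, and let $e$ be an integer with $w\cdot\mu\le e$ and $w\cdot\nu\le e$. Let $\gamma(\delta,\eta)\in U$ be analytic near $(0,0)$. Suppose $z^\pm_\delta=(x^\pm_\delta,u^\pm_\delta)\in\widetilde C$ remain bounded as $\delta\downarrow0$, and*
$$\delta^{-2e}\,\ell_{\gamma(\delta,\delta^w\eta)}(x_\delta^\pm)\to g^\pm(\eta)\quad\text{uniformly on }[-1,1]^r. \tag{7}$$
*Then there is $c>0$ such that $\|z_\delta^+-z_\delta^-\|\ge c\,\delta^{2e-w\cdot(\mu+\nu)}$ for all small $\delta>0$.*

*Proof.* Expand $\phi(\gamma(\delta,\eta))=\sum_\kappa\phi_\kappa(\delta)\eta^\kappa$, and put
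$$P^\pm_\delta(\eta)=\sum_{w\cdot\kappa\le e}\delta^{w\cdot\kappa-e}\,\widehat{\mathcal A}(z_\delta^\pm)^{1/2}\phi_\kappa(\delta)\,\eta^\kappa .$$
Since $z^\pm_\delta$ are bounded, Taylor's formula gives, uniformly on the cube,
$$\delta^{-e}\widehat{\mathcal A}(z_\delta^\pm)^{1/2}\phi(\gamma(\delta,\delta^w\eta))=P_\delta^\pm(\eta)+O(\delta).$$
By Lemma 4.1 and (7), $|P_\delta^\pm|^2\to g^\pm$ uniformly there. The degrees are bounded, so the coefficients of $P^\pm_\delta$ are bounded. Every limit $P^\pm$ satisfies $|P^\pm|^2=g^\pm$.

The square roots disappear from the scalar products:
$$\langle P^+_{\delta,\mu},P^+_{\delta,\nu}\rangle-\langle P^-_{\delta,\mu},P^-_{\delta,\nu}\rangle
=\delta^{w\cdot(\mu+\nu)-2e}\operatorname{tr}\Big(\phi_\mu(\delta)^T\big[\widehat{\mathcal A}(z^+_\delta)-\widehat{\mathcal A}(z^-_\delta)\big]\phi_\nu(\delta)\Big).$$
If the conclusion failed, the right-hand side would tend to zero along a sequence. Passing to limits $P^\pm$ along a subsequence would contradict separation. ∎

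We now need separated polynomials that differ only in terms of low degree.

LEMMA 4.3. *For every $d\ge2$ there are monic nonnegative polynomials $g^\pm$ of degree $2d$ that differ by an affine function and are separated at $\mu=\nu=d-1$.*

*Proof.* (1) Let $q$ be monic with roots $t_1=1$, $t_2=0$, and $t_j=(j-2)T$ for $3\le j\le d$. Put $r(t)=t+1/T$. For large $T$,
$$\frac{\sqrt{r(t_1)}}{|q'(t_1)|}>\sum_{j=2}^d\frac{\sqrt{r(t_j)}}{|q'(t_j)|}, \tag{8}$$
because the left-hand side is of exact order $T^{2-d}$ and each term on the right is $O(T^{3/2-d})$. Fix such a $T$, and put
$$g^-=q^2,\qquad g^+=q^2+\varepsilon r.$$
Since $r$ is positive at the roots of $q$, the polynomial $g^+$ is nonnegative for small $\varepsilon>0$.

(2) Let $|P|^2=g^\pm$. Then $P$ has degree $d$, with $|P_d|=1$ and $\langle P_d,P_{d-1}\rangle=q_{d-1}$. For $g^-$, the map $P$ vanishes at all $t_j$. Hence $P=qP_d$ and $|P_{d-1}|^2=q_{d-1}^2$.

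Suppose the last equality also held for $g^+$. Equality in the Cauchy–Schwarz inequality would give $P_{d-1}=q_{d-1}P_d$, so $R=P-qP_d$ would have degree at most $d-2$. Lagrange interpolation then yields
$$\sum_{j=1}^d R(t_j)/q'(t_j)=0.$$
But $|R(t_j)|^2=\varepsilon r(t_j)$, so this contradicts (8). ∎

In the following examples we name multi-indices by their monomials.

*Example* 1. Let
$$g^\pm=(t\xi+t\pm\tfrac12)^2+(\xi\mp\tfrac t2)^2,\qquad g^+-g^-=2t.$$
The polynomial $g^\pm$ vanishes at $(\mp1,-\frac12)$. The vector $(1,t,\xi,t\xi)$ at this point lies in the kernel of every positive semidefinite Gram matrix. Since $Q$ in (6) is invertible, that Gram matrix is unique. Thus $\langle P_{t\xi},P_1\rangle=\pm\frac12$, and $g^\pm$ are separated at $t\xi,\,1$.

*Example* 2. Let
$$g^\pm=(t^2+1)^2\xi^2+2(t^2\mp1)\xi+1.$$
These are nonnegative, since $g^-=((t^2+1)\xi+1)^2$ and $g^+=((t^2-1)\xi+1)^2+4t^2\xi^2$.

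If $|P|^2=g^\pm$, then $P=k+(H_0+H_1t+H_2t^2)\xi$ with constant vectors and $|k|=1$. Comparing coefficients gives $|H_0|=|H_2|=1$, $\langle H_2,k\rangle=1$, and $\langle H_0,k\rangle=\mp1$. Hence $H_2=k$ and $H_0=\mp k$. The coefficient of $t^2\xi^2$ now gives $|H_1|^2=2\pm2$. So $g^\pm$ are separated at $t\xi,\,t\xi$.

*Example* 3. Let
$$g^\pm=(t\xi_1\mp\xi_2+1)^2+(t\xi_2\pm\xi_1)^2=(t^2+1)(\xi_1^2+\xi_2^2)+2t\xi_1\mp2\xi_2+1.$$
Here $P=k+\sum_j(tA_j+B_j)\xi_j$ with $|k|=|A_1|=|B_2|=1$, $\langle A_1,k\rangle=1$, and $\langle B_2,k\rangle=\mp1$. Hence $\langle A_1,B_2\rangle=\mp1$, and $g^\pm$ are separated at $t\xi_1,\,\xi_2$.

## 5. Optimal exponents.

THEOREM 5.1. *Let $C$ satisfy $(\mathcal H)$, and let $u$ be a slack rule for any lift of $C$.*

1. *If $m=1$, $d\ge2$, and $u$ is $\alpha$-Hölder, then $\alpha\le2/(2d-1)$.*
2. *If $m=2$, $d=1$, and $u$ is $\alpha$-Hölder, then $\alpha\le1/2$.*
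3. *If $m\ge2$, $d\ge2$, or if $m\ge3$, $d\ge1$, then $u$ is not continuous.*

*For $C=\mathcal P_{m,d}$, the bounds in items* 1 *and* 2 *are attained in the Gram lift.*

*Proof.* Attainment follows from Theorem 3.2 and Proposition 3.3.

For $y=(t,\xi)\in I\times\mathbb R^j$ with $j<m$, put
$$\ell_y(M)=\hat\xi^TM(t)\hat\xi,\qquad \hat\xi=(1,\xi,0,\dots,0)^T.$$
Every nonnegative polynomial of degree at most $2d$ in $t$ and at most $2$ in $\xi$ equals $y\mapsto\ell_y(M)$ for a unique $M\in\mathcal P_{m,d}$ supported in the leading block of size $j+1$. We identify the polynomial with $M$. In each case below, choose $y_0=(t_0,\xi_0)\in U$ by Lemma 4.1 and take $\gamma(\delta,\eta)=y_0+\eta$.

(1) Take $j=0$ and $g^\pm$ from Lemma 4.3. Put
$$x_\delta^\pm(t)=\delta^{2d}g^\pm\big((t-t_0)/\delta\big).$$
These points are bounded, and $\|x^+_\delta-x^-_\delta\|=O(\delta^{2d-1})$. For $z_\delta^\pm=(x^\pm_\delta,u(x^\pm_\delta))$, Lemma 4.2 with $w=1$ and $e=d$ gives
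$$c\,\delta^2\le\|z^+_\delta-z^-_\delta\|=O\big(\delta^{(2d-1)\alpha}\big).$$
Hence $\alpha\le2/(2d-1)$.

(2) Take $j=1$ and $g^\pm$ from Example 1. For an integer $b\ge1$ put
$$x^\pm_\delta=\delta^{2b+2}g^\pm\big((t-t_0)/\delta,\ (\xi-\xi_0)/\delta^b\big).$$
These points are bounded and differ by $O(\delta^{2b+1})$. Lemma 4.2 with $w=(1,b)$ and $e=b+1$ bounds the distance of the lifted points below by $c\,\delta^{b+1}$. Thus $\alpha\le(b+1)/(2b+1)$ for every $b$, and $\alpha\le1/2$.

(3) In the first case use Example 2, with $j=1$ and $k=2$. In the second use Example 3, with $j=2$ and $k=1$. Put
$$x^\pm_{\delta,s}=\delta^{2k}s^2g^\pm\big((t-t_0)/\delta,\ (\xi-\xi_0)/s\big).$$
These points depend polynomially on $(\delta,s)\in[0,1]^2$ and coincide for $s=0$. Suppose $u$ is continuous. Then $\|u\|\le R$ on both families for some $R$.

Let $D$ be the set of $(\delta,s)\in(0,1]^2$ for which there exist $z^\pm=(x^\pm_{\delta,s},u^\pm)\in\widetilde C$ with
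$$\|u^\pm\|\le R,\qquad\|z^+-z^-\|\le\delta^3 .$$
This set is semialgebraic, whether or not $u$ is. By continuity of $u$, the semialgebraic function
$$s_0(\delta)=\sup\{s\le1:\{\delta\}\times(0,s)\subset D\}$$
is positive. Hence $(\delta,\delta^b)\in D$ for some integer $b\ge1$ and all small $\delta$.

Apply Lemma 4.2 with weight $1$ for $t$, weight $b$ for each component of $\xi$, and $e=k+b$. It gives $\|z^+-z^-\|\ge c\,\delta^2$ for Example 2 and $\|z^+-z^-\|\ge c\,\delta$ for Example 3. Both contradict the bound $\delta^3$. ∎

## 6. Discussion.

Theorem 5.1 places no restriction on the size of the LMI or on the way the slack is selected. It applies in particular to the least norm slack proposed in [11]. For the cones $\mathcal P_{m,d}$, additional variables give no improvement over the Gram lift.

Suppose an algorithm produces $x_k\to x_*$ in $\mathcal P_{1,d}$, $d\ge2$, and chooses $u_k=\Gamma(x_k)$. Then $u_k\to u_*=\Gamma(x_*)$, and
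$$\|(x_k,u_k)-(x_*,u_*)\|=O\big(\|x_k-x_*\|^{2/(2d-1)}\big).$$
This converts error estimates in the lifted space into estimates in the original variables. In the cases of item 3, every rule admits a convergent sequence in $C$ along which the slack fails to converge.

Our optimality statements concern estimates that hold uniformly for pairs of points, such as consecutive iterates. They do not determine the best exponent at one fixed limit point.

## 7. Applications.

### 7.1. Bounded real constraints.

Let $\chi$ be a real polynomial of degree $2n$, positive on $\mathbb R$, and put
$$\mathcal B=\{N\in\mathbb C[t]:\deg N\le n,\ |N(t)|^2\le\chi(t)\text{ for all }t\in\mathbb R\}.$$
This is the $H_\infty$ unit ball of scalar transfer functions with complex coefficients and a fixed stable denominator, whose squared modulus at frequency $t$ is $\chi(t)$.

PROPOSITION 7.1. *For $n\ge2$, the best Hölder exponent of a slack rule, over all lifts of $\mathcal B$, is $2/(2n-1)$.*

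*Proof.* (1) Write the coefficient vector of $N$ as $a+ib$. Then $N\in\mathcal B$ if and only if $\chi$ has a Gram matrix $G\succeq aa^T+bb^T$. This is an LMI by Schur complement. The rule
$$G=aa^T+bb^T+\Gamma(\chi-|N|^2)$$
has the stated exponent.

(2) Consider any lift. Put $\omega(\psi)=(1+i\psi)/(1-i\psi)$, and apply Lemma 4.1 to
$$\ell_{(t,\psi)}(N)=\sqrt{\chi(t)}-\operatorname{Re}\big(\overline{\omega(\psi)}N(t)\big),\qquad(t,\psi)\in\mathbb R^2.$$
Choose $(t_0,\psi_0)\in U$. With $g^\pm$ from Lemma 4.3 for $d=n$, let $f^\pm_\delta=\kappa\delta^{2n}g^\pm((t-t_0)/\delta)$. Here $\kappa>0$ is so small that $\chi-\kappa(t-t_0)^{2n}$ is positive and has degree $2n$.

Near this positive polynomial, the spectral factor with roots in the upper half plane depends analytically on the coefficients. We obtain $N^\pm_\delta\in\mathcal B$, analytic in $\delta$, with
$$|N_\delta^\pm|^2=\chi-f_\delta^\pm,\qquad\|N^+_\delta-N^-_\delta\|=O(\delta^{2n-1}).$$
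Multiply both by one unimodular constant so that $N_0^\pm(t_0)$ has phase $\omega(\psi_0)$. Define $\gamma(\delta,\eta)=(t_0+\eta,\psi)$, where $\omega(\psi)$ is the phase of $N_\delta^-(t_0+\eta)$. This map is analytic near $(0,0)$.

The phases of $N^+_\delta$ and $N_\delta^-$ differ by $O(\delta^{2n-1})$ near $t_0$. At $t=t_0+\delta\eta$ we therefore have
$$\ell_{\gamma(\delta,\delta\eta)}(N_\delta^\pm)=\frac{f^\pm_\delta(t)}{\sqrt{\chi(t)}+|N_\delta^\pm(t)|}+O(\delta^{4n-2}).$$
Since $4n-2>2n$, condition (7) holds with $e=n$ and a common positive multiple of $g^\pm$. Lemma 4.2 gives $\alpha\le2/(2n-1)$, as in Theorem 5.1. ∎

### 7.2. Passive systems with real coefficients.

Fix a real Hurwitz polynomial $p$ of degree $n$. Let $\mathcal R_m$ be the cone of real $m\times m$ matrix polynomials $N$ of degree at most $n$ for which $N/p$ has positive semidefinite Hermitian part on the imaginary axis. It is SDP-representable by the Kalman–Yakubovich–Popov lemma; see also [10].

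PROPOSITION 7.2. *Let $k=\lfloor n/2\rfloor$.*

1. *For $n\ge4$, some lift of $\mathcal R_1$ has a $2/(2n-1)$-Hölder slack rule, and no lift has a rule with exponent greater than $2/(2k-1)$.*
2. *If $m\ge2$, $n\ge4$, or if $m\ge3$, $n\ge2$, no lift of $\mathcal R_m$ has a continuous slack rule.*

*Proof.* For symmetric $N$, define $M$ by $M(\omega^2)=\operatorname{Re}\big(N(i\omega)\overline{p(i\omega)}\big)$. This is a linear map of the space of real symmetric matrix polynomials of degree at most $n$ into itself. It is injective, because a real, stable, proper rational function with zero real part on the imaginary axis vanishes. Hence it is bijective.

Now $N\in\mathcal R_m$ if and only if $M\succeq0$ on $[0,\infty)$. The section on which $N$ is symmetric and $\deg M\le2k$ therefore satisfies $(\mathcal H)$ with $d=k$. Theorem 5.1 gives the negative assertions. For $m=1$, Theorem 3.2 applied to $M(t^2)\in\mathcal P_{1,n}$ gives the positive one. ∎

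The optimal exponent for real scalar passive systems is thus of order $1/n$. Its exact value remains open.
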